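\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{On the Number of Impulses Necessary and Sufficient for Near-Optimal Singular Stochastic Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many impulses an $\varepsilon$-optimal singular control needs. Consider a nonlinear stochastic differential equation in $\R^n$ with an additive singular control, a regular control in the drift and the diffusion, and data whose state gradients are Lipschitz. We prove that every singular control with a finite sixth moment can be replaced by at most $N$ impulses at an extra cost $O(nN^{-2})$. No convexity, ellipticity or existence of an optimal control is assumed, and the factor $nN^{-2}$ is sharp for $N\geq n$. If the costs are nonnegative and the unit prices of control are positive, a fixed charge $\lambda$ per impulse raises the value by $O(\lambda^{2/3})$. We prove a converse for smooth, uniformly convex monotone follower problems with one direction of control, in any state dimension and with possibly degenerate noise: unless it is optimal to act at time zero only, order $\varepsilon^{-1/2}$ impulses are necessary. The upper bound $O(N^{-2})$ also holds for smooth state-dependent, noncommuting directions, when the data are bounded and the original control is continuous and bounded.
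\end{abstract}

\section{\textbf{Introduction}}

\noindent Consider a system whose state in $\R^n$ obeys
\begin{equation}
\left\{
\begin{array}{l}
dx_t=f(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t+G_t\,d\eta_t,\\
x_0=y.
\end{array}
\right. \label{state}
\end{equation}
Here $W$ is a Brownian motion, $u$ is a regular control, and the singular control $\eta$ has $m$ nondecreasing components. The cost is
\begin{equation}
J(u,\eta)=\E\left[h(x_T)+\int_0^T\ell(t,x_t,u_t)\,dt+\int_0^Tk_t\,d\eta_t\right], \label{cost}
\end{equation}
and the value is
\begin{equation}
V=\inf_{(u,\eta)}J(u,\eta).
\end{equation}

Zhou \cite{zhou} developed necessary and sufficient conditions for near-optimal regular controls, and Hafayed, Abbas and Veverka \cite{hav} took up this program for (\ref{state})--(\ref{cost}). A main reason to tolerate an error $\varepsilon$ is that a simple control may then be chosen. This matters especially for singular problems. An optimal $\eta$ is typically a local time. It acts at uncountably many instants, so any fixed charge per action makes it infinitely expensive. The conditions of \cite{hav} are phrased through adjoint processes and do not say how simple an $\varepsilon$-optimal control can be. To ask this precisely, let $\cN(\eta)$ be the number of impulses of $\eta$, with $\cN(\eta)=\infty$ if $\eta$ is not a step function, and put
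\begin{equation}
V_N=\inf_{\E\cN(\eta)\leq N}J,\qquad
\overline V_N=\inf_{\cN(\eta)\leq N\text{ a.s.}}J,\qquad
V^\lambda=\inf\{J+\lambda\E\cN(\eta)\}.
\end{equation}
Thus $V\leq V_N\leq\overline V_N$, and $V^\lambda$ is the value of the impulse control problem with fixed cost $\lambda$.

The passage from impulse to singular control as $\lambda\to0$ goes back at least to Menaldi and Robin \cite{mr}. Helmes, Stockbridge and Zhu \cite{hsz} give a recent convergence theorem for a growth model. {\O}ksendal \cite{ok} and {\O}ksendal, Ub{\o}e and Zhang \cite{ouz} showed in one-dimensional models that the value has infinite slope at $\lambda=0$. Precise small-cost asymptotics are known when the limiting strategy is an It\^o process rather than a singular control \cite{ams,crt}. For a singular limit, an expansion of the Bellman equation would require a smooth free boundary, which is hard to obtain even in convex problems; see Dianetti and Ferrari \cite{df}. We know of no earlier sharp rate for the general problem (\ref{state})--(\ref{cost}).

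This paper proves the following results.

\begin{enumerate}
\item \emph{Sufficiency} (Theorem 2 and Corollary 1). Suppose that the data have Lipschitz gradients in $x$ and that $G$ and $k$ are continuous. These hypotheses, stated in Section 2, include those of \cite{hav}. Every $\eta$ with $\eta_T\in L^6$ can be replaced by at most $N$ impulses, with the same $u$, at an extra cost $O(nN^{-2})$. The constant does not depend on $m$ or on the moduli of continuity of $G$ and $k$. If $\ell,h\geq0$ and $k$ has positive components, no moment condition is needed for
\[
V_N-V\leq CnN^{-2},\qquad V^\lambda-V\leq Cn^{1/3}\lambda^{2/3}.
\]
The factor $nN^{-2}$ in Theorem 2 is sharp for $N\geq n$ (Example 1).

\item \emph{Necessity} (Theorem 1 and Corollary 2). Suppose that there is no regular control, that $\eta$ translates a diffusion along one fixed direction, and that the data are smooth, with $\ell$ uniformly convex in that direction; see (H3). The state dimension is arbitrary and the noise may be degenerate. Locally, and beyond the optimal initial jump, the cubes of the small jumps of an $\varepsilon$-optimal control have expected sum $O(\varepsilon)$. Consequently, in each such problem, either it is optimal to act at time zero only, or
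\[
V_N-V\asymp\overline V_N-V\asymp N^{-2},\qquad V^\lambda-V\asymp\lambda^{2/3}.
\]

\item \emph{State-dependent directions} (Theorem 3). For bounded data and continuous bounded $\eta$, the bound $O(N^{-2})$ persists when the columns of $G$ are smooth vector fields, which need not commute.
\end{enumerate}

\noindent We do not prove a lower bound for each individual problem with several interacting directions, and we do not identify the limit of $N^2(V_N-V)$.

Approximating $\eta$ pathwise by $N$ steps leaves an error of order $1/N$. The gain of one order comes from a nonanticipating random rounding whose error has mean zero. For constant $G$ and fixed $m$, classical dithering \cite{sch} provides such a rounding. To treat merely continuous $G$ and arbitrary $m$, we keep an accumulated error exactly Gaussian. That idea is due to Liu, Sah and Sawhney \cite{lss} in online discrepancy theory, and our one-dimensional coupling is a variant of Wilson's layered multishift coupler \cite{wil}.

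The lower bound starts from the classical reduction of monotone follower problems to optimal stopping \cite{ks,bk}. We write the boundary as an infimum over stopping times, following Bank and El Karoui \cite{bek}, and we compare derivatives with the mean stopping time, as in the Lipschitz estimates of \cite{ss,ds}. Carried to second order, this comparison makes the boundary semiconcave. Semiconcavity then takes the place of ellipticity.

Section 2 gives the assumptions. Section 3 treats the necessary conditions. Section 4 treats the sufficient ones and ends with examples. The coupling is constructed in the Appendix.

\section{\textbf{Assumptions and statement of the problem}}

\noindent Fix $T>0$, a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions, and an $l$-dimensional $(\mathcal F_t)$-Brownian motion $W$. Let $\mathbb A$ be a nonempty Borel subset of a Euclidean space. We use the Euclidean norm on $\R^n$, the Hilbert--Schmidt norm on the values of $\sigma$, and the induced operator norms on derivatives. On $\R^m$ we use $|a|_1=\sum_i|a^i|$. A star on a vector or matrix denotes transposition. Integrals $\int_0^t$ against $d\eta$ are taken over $[0,t)$.

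\medskip
\noindent\textbf{Definition 1.} \textit{A pair $(u,\eta)$ is admissible if $u$ is progressively measurable with values in $\mathbb A$, and $\eta$ is an adapted, left-continuous, componentwise nondecreasing $\R^m$-valued process with $\eta_0=0$ and $\E|\eta_T|_1^2<\infty$. It is $\varepsilon$-optimal if $J(u,\eta)\leq V+\varepsilon$. We call $\eta$ an impulse control if almost every path is a step function with finitely many jumps. Then $\cN(\eta)$ counts the times $t\in[0,T)$ with $\eta_{t+}\neq\eta_t$.}

\medskip
\noindent The following hypotheses are in force throughout.

\begin{description}
\item[(H1)] The functions $\varphi=f,\sigma,\ell,h$ are Borel and differentiable in $x$. For a constant $K$, we have $|f_x|+|\sigma_x|\leq K$ and
\[
|\varphi(t,0,u)|+|\varphi_x(t,0,u)|\leq K,\qquad
|\varphi_x(t,x,u)-\varphi_x(t,x',u)|\leq K|x-x'|.
\]
\item[(H2)] The maps $G:[0,T]\to\R^{n\times m}$ and $k:[0,T]\to[0,\infty)^m$ are continuous, and $|G_ta|\leq|a|_1$ for all $a\in\R^m$.
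\end{description}

\noindent The last inequality only fixes the unit in which $\eta$ is measured. Each admissible pair has a unique square integrable state and a finite cost. The quantity
\begin{equation}
B(u,\eta)=1+\left(\E\left[\int_0^T|\ell_x(t,x_t,u_t)|^2dt+|h_x(x_T)|^2\right]\right)^{1/2}
\end{equation}
is finite. It is bounded over all controls when $\ell$ and $h$ are Lipschitz in $x$, as they are in \cite{hav}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{\textbf{Necessary conditions for near-optimal singular control}}

\noindent In this section we also assume the following.

\begin{description}
\item[(H3)] The data do not depend on $u$, $m=1$, $G$ is a constant vector, $k\in C^1$, and $f,\sigma$ are invariant under $x\mapsto x+zG$, $z\in\R$. Put
\[
g(t,x)=G^*\ell_x(t,x)-\dot k_t,\qquad q(x)=k_T+G^*h_x(x).
\]
Each of $\varphi=f,\sigma,g,q$ is $C^2$ in $(t,x)$, with $\varphi_x,\varphi_{xx},\varphi_{tx}$ bounded and $\varphi_{tt}$ of at most linear growth. For some $c_0>0$,
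\[
G^*g_x\geq c_0,\qquad G^*q_x\geq0,\qquad q\geq0.
\]
\end{description}

\noindent Thus $\ell$ is uniformly convex along $G$, $h$ is convex along $G$, and a push at time $T$ is never profitable. No condition is placed on the rank of $\sigma$.

Let $X^{t,x}$ be the uncontrolled diffusion started at $(t,x)$, and let $X=X^{0,y}$. Then $X^{t,x+zG}=X^{t,x}+zG$, and the controlled state is $x_t=X_t+G\eta_t$. Define
\begin{equation}
\Lambda(t,x)=\sup_{t\leq\tau\leq T}\E\left[\int_t^\tau g(r,X_r^{t,x})\,dr+q(X_T^{t,x})\one_{\{\tau=T\}}\right], \label{stop}
\end{equation}
the supremum being over Brownian stopping times. This function is nonnegative, nondecreasing along $G$, and of at most linear growth.

\medskip
\noindent\textbf{Lemma 1.} \textit{The function $\Lambda$ is continuous. There is a function $b:[0,T)\times\R^n\to\R$ such that, for $t<T$,
\begin{equation}
\Lambda(t,x+zG)=0\iff z\leq b(t,x). \label{bdry}
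\end{equation}
It is the infimum of a family of functions that is bounded in $C^2$ on every compact subset of $[0,T)\times\R^n$. In particular, $b$ is locally Lipschitz and locally semiconcave. Moreover, $b(t,x)\leq C(1+|x|)$.}

\medskip
\noindent\textbf{Proof.} Rescale $[t,T]$ to $[0,1]$ by setting $t_v=t+(T-t)v$. For a Brownian motion $\widetilde W$, let
\[
dY_v=(T-t)f(t_v,Y_v)\,dv+\sqrt{T-t}\,\sigma(t_v,Y_v)\,d\widetilde W_v,\qquad Y_0=x.
\]
For a $\widetilde W$-stopping time $\rho\leq1$ with $\E\rho>0$, put
\[
F_\rho(t,x)=\frac1{\E\rho}\,\E\left[(T-t)\int_0^\rho g(t_v,Y_v)\,dv+q(Y_1)\one_{\{\rho=1\}}\right].
\]
By Brownian scaling and (H3), for $t<T$,
\begin{equation}
\Lambda=\sup_\rho\,(\E\rho)F_\rho^+,\qquad G^*\partial_xF_\rho(t,x)\geq c_0(T-t). \label{Frho}
\end{equation}

We claim that the $F_\rho$ are bounded in $C^2$ on compact sets, uniformly in $\rho$. The process $Y$ is twice continuously differentiable in the parameter $(t,x)$ in every $L^p$, and its derivatives $\partial Y,\partial^2Y$ solve the differentiated equations \cite[Section 2.8]{kry}. Set $\mathcal Y=(1,Y,\partial Y)$ and $\Xi=(\mathcal Y\otimes\mathcal Y,\partial^2Y)$. For $(t,x)$ in a compact set, the drift and diffusion coefficients of $\mathcal Y$ are bounded by $C|\mathcal Y|$. Those of $\partial^2Y$ are bounded by $C(|\mathcal Y|^2+|\partial^2Y|)$. Hence those of $\Xi$ are bounded by $C|\Xi|$, and $|\Xi_0|\leq C$. It follows that
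\[
\E|\Xi_{v\wedge\rho}-\Xi_0|^2\leq C\E\rho+C\int_0^v\E|\Xi_{w\wedge\rho}-\Xi_0|^2dw.
\]
By Gronwall's inequality the left side is at most $C\E\rho$. Since $|\Xi|\leq C+|\Xi-\Xi_0|^2$ and $\PP(\rho=1)\leq\E\rho$, we get
\[
\E\left[\int_0^\rho|\Xi_v|\,dv+|\Xi_1|\one_{\{\rho=1\}}\right]\leq C\E\rho.
\]
The integrands in $F_\rho$ and their first two derivatives are bounded by $C|\Xi|$. This proves the claim.

Let $b_\rho(t,x)$ be the unique root $z$ of $F_\rho(t,x+zG)=0$. By (\ref{Frho}), $|b_\rho|\leq|F_\rho|/(c_0(T-t))$. The implicit function theorem then bounds the $b_\rho$ in $C^2$ on compact sets, uniformly in $\rho$. The function $b=\inf_\rho b_\rho$ satisfies (\ref{bdry}). For $\rho=1$, the condition $q\geq0$ gives $F_1\geq-C(T-t)(1+|x|)$, so $b\leq b_1\leq C(1+|x|)$.

Finally, $\Lambda$ is locally Lipschitz for $t<T$ by (\ref{Frho}). It is continuous at $T$ because $|\Lambda(t,x)-\E q(X_T^{t,x})|\leq\E\int_t^T|g(r,X_r^{t,x})|\,dr$. \hfill$\square$

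\medskip
We use a standard fact about finite-horizon Markov stopping problems whose gain has an integrable supremum \cite[Section 2.2, Corollary 2.9]{ps}. If the gain function is upper semicontinuous and the value function is lower semicontinuous, then the value process is a supermartingale, and it is optimal to stop when the value first equals the gain. This applies to (\ref{stop}), since $q(x)\one_{\{t=T\}}$ is upper semicontinuous. Write
\[
L_t=b(t,X_t),\quad g_t^z=g(t,X_t+zG),\quad q^z=q(X_T+zG),\quad\Lambda_t^z=\Lambda(t,X_t+zG).
\]
Then $\tau_z^\circ=\inf\{t<T:L_t\geq z\}\wedge T$ is optimal for $\Lambda_0^z$. Since $X$ is Markov in the filtration $(\mathcal F_t)$, we have there a Doob--Meyer decomposition
\begin{equation}
\Lambda_t^z+\int_0^tg_r^z\,dr=\Lambda_0^z+\mathcal M_t^z-A_t^z. \label{DM}
\end{equation}
Here $\mathcal M^z$ is a continuous martingale, $A^z$ is continuous and nondecreasing, and both start at zero.

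The next lemma is the classical decomposition into layers \cite{ks,bk}. For a control $\eta$ and $z\geq0$, let $\tau_z=\inf\{t:\eta_t>z\}\wedge T$.

\medskip
\noindent\textbf{Lemma 2.} \textit{The control $\eta_t^\circ=\sup_{r<t}L_r^+$, with $\eta_0^\circ=0$, is optimal and has moments of all orders. For every admissible $\eta$,
\begin{gather}
J(\eta)-V=\int_0^\infty\E\left[A^z_{\tau_z}+\Lambda^z_{\tau_z}\one_{\{\tau_z<T\}}\right]dz, \label{layer}\\
\E\int_0^T|\eta_t-\eta_t^\circ|^2dt\leq\frac4{c_0}\,(J(\eta)-V). \label{L2}
\end{gather}}

\noindent\textbf{Proof.} The moments are finite because $b\leq C(1+|x|)$. By left continuity, $\eta_t>z$ if and only if $\tau_z<t$. Hence $\int_0^Tk_t\,d\eta_t=\int_0^\infty k_{\tau_z}\one_{\{\tau_z<T\}}dz$, and Fubini's theorem gives
\[
J(\eta)-J(0)=\int_0^\infty\E\left[\int_{\tau_z}^Tg_t^z\,dt+q^z\one_{\{\tau_z<T\}}\right]dz.
\]
By (\ref{DM}), the integrand equals
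\[
\left(\E\left[\int_0^Tg_t^z\,dt+q^z\right]-\Lambda_0^z\right)+\E\left[A^z_{\tau_z}+\Lambda^z_{\tau_z}\one_{\{\tau_z<T\}}\right].
\]
The first term does not depend on $\eta$. The second is nonnegative and vanishes if $\tau_z=\tau_z^\circ$. For $\eta=\eta^\circ$, this equality holds on each path for all but countably many $z$. This proves optimality and (\ref{layer}). Convexity along $G$ gives
\[
V\leq J\left(\tfrac12(\eta+\eta^\circ)\right)\leq\tfrac12(J(\eta)+V)-\tfrac{c_0}8\,\E\int_0^T|\eta_t-\eta_t^\circ|^2dt,
\]
which is (\ref{L2}). \hfill$\square$

\medskip
The two inequalities below will bound the loss from acting too early and from acting too late. Put $\beta(t,x)=-g(t,x+b(t,x)G)$.

\medskip
\noindent\textbf{Lemma 3.} \textit{For each compact set $\mathcal D\subset[0,T)\times\R^n$ there is $c>0$ such that, for $(t,x)\in\mathcal D$,
\begin{gather}
\Lambda\big(t,x+(b(t,x)+a)G\big)\geq c\,(a\wedge1)^2\quad\text{for all }a\geq0, \label{early}\\
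\beta(t,x)\geq c\,|\sigma^*(t,x)b_x(t,x)|^2\quad\text{if $b$ is differentiable at $(t,x)$}. \label{late}
\end{gather}
In particular, $\beta\geq0$ everywhere.}

\medskip
\noindent\textbf{Proof.} In this proof $X$ starts at $(t,x)$. By monotonicity it suffices to prove (\ref{early}) for $0<a\leq1$. Let $\tau$ be the first time at which $b(r,X_r)\geq b(t,x)+a/2$, or $T$ if there is none. This time is optimal at the level $z=b(t,x)+a/2$.

Fix $d>0$ smaller than the distance from $\mathcal D$ to $\{t=T\}$. Let $\tau'$ be the minimum of $\tau$ and the exit time of $(r,X_r)$ from the ball of radius $d$ about $(t,x)$. Put $P=(\tau'-t,X_{\tau'}-x)$. The coefficients are bounded on this ball, so
\[
|\E P|+\E|P|^2\leq C\,\E(\tau'-t).
\]
By Lemma 1 there is a deterministic vector $p$, with $|p|\leq C$, such that
\[
b(\tau',X_{\tau'})-b(t,x)\leq p\cdot P+C|P|^2.
\]
Either the left side equals $a/2$, or $|P|=d$. After increasing $C$, we have $a/2\leq p\cdot P+C|P|^2$ in both cases. Taking expectations gives $\E(\tau-t)\geq ca$. Now use $\tau$ at the level $z+a/2$. By (H3),
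\[
\Lambda\big(t,x+(z+a/2)G\big)\geq\Lambda(t,x+zG)+c_0\,\frac a2\,\E(\tau-t)\geq ca^2.
\]
This proves (\ref{early}).

For (\ref{late}), take $z=b(t,x)$, so that $\Lambda(t,x+zG)=0$. The supermartingale property gives
\[
\E\Lambda(t+s,X_{t+s}+zG)\leq s\beta(t,x)+o(s),\qquad s\downarrow0.
\]
Let $D_s=z-b(t+s,X_{t+s})$. By (\ref{early}) on a larger compact set, the left side is at least $c\,\E[(D_s^+\wedge1)^2\one_{\{|X_{t+s}-x|\leq1\}}]$ for small $s$. At a point of differentiability, $D_s/\sqrt s$ converges in law to a centered Gaussian of variance $|\sigma^*b_x|^2$. Dividing by $s$ and applying Fatou's lemma proves (\ref{late}). The last assertion follows from Rademacher's theorem and the continuity of $\beta$. \hfill$\square$

\medskip
Let $z_0=L_0^+=\eta^\circ_{0+}$ be the optimal initial impulse.

\medskip
\noindent\textbf{Theorem 1.} \textit{Assume (H1)--(H3).}

\noindent\textit{1) Fix $0<T_0<T$ and $R>|y|$, and let $\vartheta=T_0\wedge\inf\{t:|X_t|\geq R\}$. There is a constant $C$ such that, for all $\varepsilon>0$, every $\varepsilon$-optimal control $\eta$ satisfies
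\begin{equation}
\E\sum_{t\leq\vartheta}\min(\Delta_t,\Delta_t^3)\leq C\varepsilon,\qquad\text{where }\Delta_t=(\eta_{t+}\vee z_0)-(\eta_t\vee z_0). \label{cubic}
\end{equation}}

\noindent\textit{2) If $\PP(\eta_T^\circ>z_0)>0$, there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\leq\varepsilon_0$, every $\varepsilon$-optimal control satisfies
\begin{equation}
\E\cN(\eta)\geq c\,\varepsilon^{-1/2}. \label{lower}
\end{equation}}

\noindent\textbf{Proof.} 1) Fix $z>z_0$ and a stopping time $\tau\leq T$. On the component intervals of the open set $\{t<T:L_t>z\}$ we have $\Lambda^z=0$. The left side of (\ref{DM}) has finite variation there, so $\mathcal M^z$ is constant on these intervals and $dA_t^z=-g_t^z\,dt$. Since $G^*g_x\geq c_0$,
\begin{equation}
A_\tau^z\geq\int_0^\tau\one_{\{L_t>z\}}\big(\beta(t,X_t)+c_0(L_t-z)\big)\,dt. \label{Alow}
\end{equation}

Mollify $b$, averaging forward in time, to obtain smooth functions $b^j$ that converge to $b$ uniformly on $[0,T_0]\times\{|x|\leq R\}$. On this set Lemma 1 gives $|Db^j|\leq C$ and $D^2b^j\leq CI$. Thus $L_t^j=b^j(t,X_t)$ has drift at most $C$ up to time $\vartheta$. By (\ref{late}), Jensen's inequality and the continuity of $\sigma$ and $\beta$,
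\[
|\sigma^*b_x^j|^2\leq C\beta+o(1)\quad\text{uniformly as }j\to\infty.
\]
Apply It\^o's formula to $((L_t^j-z)^+)^2$, which is a $C^{1,1}$ function of $L^j_t$, and let $j\to\infty$. Since $L_0<z$ and $\beta\geq0$, we obtain
\[
\E\big((L_{\tau\wedge\vartheta}-z)^+\big)^2\leq C\,\E\int_0^{\tau\wedge\vartheta}\one_{\{L_t\geq z\}}\big(\beta(t,X_t)+L_t-z\big)\,dt.
\]
For all but countably many $z$, the set $\{L_t=z\}$ is $dt\otimes\PP$-null. For these $z$, the right side is at most $C\,\E A_\tau^z$ by (\ref{Alow}).

On $\{\tau\leq\vartheta\}$, (\ref{early}) gives $\Lambda_\tau^z\geq c\,((z-L_\tau)^+\wedge1)^2$. Inserting both bounds in (\ref{layer}) yields
\begin{equation}
\E\int_{z_0}^\infty\one_{\{\tau_z\leq\vartheta\}}\big(|L_{\tau_z}-z|\wedge1\big)^2dz\leq C\varepsilon. \label{regret}
\end{equation}
A jump at time $t$ gives an interval of levels $z>z_0$, of length $\Delta_t$, on which $\tau_z=t$. Different jumps give disjoint intervals. The integral of $(|L_t-z|\wedge1)^2$ over an interval of length $\Delta$ is smallest when the interval is centered at $L_t$, and it is then at least $\min(\Delta,\Delta^3)/12$. Hence (\ref{regret}) implies (\ref{cubic}).

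2) We may assume that $\eta$ is an impulse control. Choose $T_0$ and $R$ so that
\[
\mu:=\frac1{2T}\,\E\int_0^\vartheta(\eta_t^\circ-z_0)^+dt>0.
\]
By (\ref{L2}), for small $\varepsilon$,
\[
\E\sum_{t\leq\vartheta}\Delta_t=\E(\eta_{\vartheta+}-z_0)^+\geq\frac1T\,\E\int_0^\vartheta(\eta_t-z_0)^+dt\geq\mu.
\]
For $0<a\leq1$ and $\Delta\geq0$ we have $\Delta\leq a+a^{-2}\min(\Delta,\Delta^3)$. Summing over the jumps and using (\ref{cubic}) gives
\[
\mu\leq a\,\E\cN(\eta)+C\varepsilon a^{-2}.
\]
The choice $a=(2C\varepsilon/\mu)^{1/2}$ proves (\ref{lower}). \hfill$\square$

\section{\textbf{Sufficient near-optimality conditions}}

\noindent We return to the general problem under (H1) and (H2). Let $(\Omega',\PP')$ be an auxiliary probability space, with expectation $\E'$ and norms $\|\cdot\|'_p$. We construct controls indexed by $\omega'\in\Omega'$, estimate their average cost, and then fix one $\omega'$. The resulting control is therefore admissible on the original space.

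\medskip
\noindent\textbf{Lemma 4.} \textit{Given $w_1,w_2,\ldots\in\R^d$, there are random numbers $\theta_j\geq0$ and random vectors $Z_0,Z_1,\ldots$ on $\Omega'$, each $Z_j$ standard Gaussian in $\R^d$, such that
\begin{equation}
(\theta_j-1)w_j=Z_{j-1}-Z_j,\qquad\E'\theta_j=1,\qquad\theta_j|w_j|\in\{0\}\cup[1,\infty). \label{round}
\end{equation}
Moreover, $\theta_j$ is a measurable function of $(w_1,\ldots,w_j,\omega')$.}

\medskip
\noindent\textbf{Proof.} Let $\Omega'$ carry a standard Gaussian vector $Z_0$ and uniform variables $U_1,U_2,\ldots$, all independent. If $w_j=0$, put $\theta_j=1$. Otherwise, with $\zeta$ from Proposition A1, put
\[
\theta_j=|w_j|^{-1}\,\zeta\big(|w_j|,\;Z_{j-1}\cdot w_j/|w_j|,\;U_j\big).
\]
Define $Z_j=Z_{j-1}+(1-\theta_j)w_j$. Suppose that $Z_{j-1}$ is standard Gaussian. Its component orthogonal to $w_j$ is left unchanged, and is independent of its component along $w_j$ and of $U_j$. The new component along $w_j$ depends only on these last two variables, and is standard Gaussian by Proposition A1. Hence $Z_j$ is standard Gaussian. Taking means gives $\E'\theta_j=1$. The other assertions follow from the construction. \hfill$\square$

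\medskip
Let $J_0(u,\eta)$ denote the cost (\ref{cost}) without the term $\int k\,d\eta$.

\medskip
\noindent\textbf{Lemma 5.} \textit{Let $(u,\eta)$ be admissible. Let $\xi(\omega')$ be a measurable family of singular controls, admissible for almost every $\omega'$. Put
\[
\psi_t=\int_0^tG_r\,d(\xi-\eta)_r,\qquad\alpha^4=\sup_t\E\E'|\psi_t|^4,\qquad\gamma^2=\sup_t\E|\E'\psi_t|^2,
\]
and assume that $\alpha<\infty$. Then, with $C=C(K,T)$,
\[
\E'J_0(u,\xi)\leq J_0(u,\eta)+C\,B(u,\eta)\,(\gamma+\alpha^2).
\]}

\noindent\textbf{Proof.} Let $x$ and $x+e$ be the states of $(u,\eta)$ and $(u,\xi)$. The Lipschitz bounds, the Burkholder--Davis--Gundy inequality and Gronwall's inequality give $\sup_t\E\E'|e_t|^4\leq C\alpha^4$. For $\varphi=f,\sigma,\ell,h$, write
\[
\varphi(t,x_t+e_t,u_t)-\varphi(t,x_t,u_t)=\varphi_x(t,x_t,u_t)e_t+R_t^\varphi,\qquad|R_t^\varphi|\leq\tfrac K2|e_t|^2.
\]
The processes $x$, $u$ and $W$ do not depend on $\omega'$. By the stochastic Fubini theorem, $\bar e=\E'e$ therefore satisfies
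\[
\bar e_t=\E'\psi_t+\int_0^t(f_x\bar e_r+\E'R_r^f)\,dr+\int_0^t(\sigma_x\bar e_r+\E'R_r^\sigma)\,dW_r.
\]
Since $\E|\E'R_t^\varphi|^2\leq C\alpha^4$, Gronwall's inequality gives $\sup_t\E|\bar e_t|^2\leq C(\gamma^2+\alpha^4)$. Finally,
\[
\E'J_0(u,\xi)-J_0(u,\eta)\leq\E\left[\int_0^T\ell_x\cdot\bar e_t\,dt+h_x\cdot\bar e_T\right]+C\alpha^2,
\]
and the Cauchy--Schwarz inequality concludes the proof. None of the constants depends on the dimensions. \hfill$\square$

\medskip
We now come to the main result.

\medskip
\noindent\textbf{Theorem 2.} \textit{Assume (H1) and (H2). There is a constant $C=C(K,T)$ with the following properties. Let $(u,\eta)$ be any admissible pair, and put $B=B(u,\eta)$.}

\noindent\textit{1) For every $\lambda>0$ there is an impulse control $\xi$ such that
\begin{equation}
J(u,\xi)+\lambda\E\cN(\xi)\leq J(u,\eta)+C\,(nB)^{1/3}\big(\lambda\E|\eta_T|_1\big)^{2/3}. \label{main1}
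\end{equation}}

\noindent\textit{2) Suppose that $M=1+(\E|\eta_T|_1^6)^{1/6}$ is finite. For every integer $N\geq1$ there is an impulse control $\xi$ with $\cN(\xi)\leq N$ almost surely and
\begin{equation}
J(u,\xi)\leq J(u,\eta)+C\,BM^2\,\frac n{N^2}. \label{main2}
\end{equation}}

\noindent\textbf{Proof.} If $\eta=0$, take $\xi=0$. Otherwise both error terms are strictly positive.

\smallskip
\noindent\textbf{Reduction to a time grid.} For an integer $\nu\geq2$, let $t_j=jT/\nu$ and $a_j=\eta_{t_j}-\eta_{t_{j-1}}$ for $1\leq j<\nu$. The control $\eta_t^\nu=\sum_{t_j<t}a_j$ is admissible, and $|\eta_T^\nu|_1\leq|\eta_T|_1$. Since $G$ is continuous and $\eta$ is left-continuous, $\int_0^tG\,d\eta^\nu\to\int_0^tG\,d\eta$ for every $t$. The same holds with $k$ in place of $G$. By dominated convergence and Gronwall's inequality, the states converge in $L^2(dt\otimes\PP)$, and in $L^2(\PP)$ at time $T$. Hence $J(u,\eta^\nu)\to J(u,\eta)$ and $B(u,\eta^\nu)\to B$.

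The estimates below do not depend on $\nu$. After enlarging $C$, we may therefore replace $\eta$ by $\eta^\nu$ for one large $\nu$.

\smallskip
\noindent\textbf{Rounding.} Let $r:[0,\infty)\to(0,\infty)$ be a nondecreasing function, to be chosen later. Put $s_j=|a_1|_1+\cdots+|a_j|_1$, $s=|\eta_T|_1$, $r_j=r(s_j)$, and
\[
w_j=r_j^{-1}\big(G_{t_j}a_j,\;|a_j|_1\big)\in\R^{n+1}.
\]
For each $\omega$, apply Lemma 4 to these vectors and set
\[
\xi_t=\sum_{t_j<t}\theta_ja_j.
\]
For fixed $\omega'$, the number $\theta_j$ is $\mathcal F_{t_j}$-measurable, so $\xi$ is adapted. Since $\E'\theta_j=1$, in the notation of Lemma 5 we have
\begin{equation}
\E'\psi_t=0,\qquad\E'\int_0^Tk_t\,d\xi_t=\int_0^Tk_t\,d\eta_t. \label{unb}
\end{equation}
Summation by parts in (\ref{round}) gives
\[
\sum_{j\leq i}(\theta_j-1)r_jw_j=r_1Z_0+\sum_{1\leq j<i}(r_{j+1}-r_j)Z_j-r_iZ_i.
\]
The absolute values of the coefficients on the right add up to $2r_i\leq2r(s)$. Apply Minkowski's inequality to the first $n$ coordinates and to the last one. For each $\omega$ we get
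\begin{equation}
\|\psi_t\|_4'\leq C\sqrt n\,r(s),\qquad\big\||\xi_T|_1\big\|_8'\leq s+Cr(s). \label{err}
\end{equation}
For both choices of $r$ below, the second bound shows that $\xi$ is admissible for almost every $\omega'$.

Each impulse of $\xi$ has $\theta_j|w_j|\geq1$, and $|w_j|\leq\sqrt2\,|a_j|_1/r_j$. Therefore
\begin{equation}
\cN(\xi)\leq\sqrt2\sum_j\frac{\theta_j|a_j|_1}{r_j}=\sqrt2\left(\sum_j\frac{|a_j|_1}{r_j}+Z_0^{n+1}-Z_{\nu-1}^{n+1}\right), \label{count}
\end{equation}
where the superscript denotes the last coordinate.

\smallskip
\noindent\textbf{First inequality.} Take $r$ constant. Lemma 5 and (\ref{unb})--(\ref{count}) give
\[
\E'\big[J(u,\xi)+\lambda\E\cN(\xi)\big]\leq J(u,\eta)+CBnr^2+\sqrt2\,\lambda\,\E s/r.
\]
Choose $r^3=\lambda\E s/(nB)$, and fix an $\omega'$ at which $\xi$ is admissible and the bracket does not exceed its mean. This proves (\ref{main1}).

\smallskip
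\noindent\textbf{Second inequality.} Take $r(v)=(6M/N)(1+v/M)^{3/2}$. Then
\[
\sum_j\frac{|a_j|_1}{r_j}\leq\int_0^\infty\frac{dv}{r(v)}=\frac N3,\qquad s\leq Nr(s),\qquad(\E r(s)^4)^{1/4}\leq\frac{CM}N.
\]
Since $\sqrt2/3<1/2$, the event $\cN(\xi)>N$ forces $Z_0^{n+1}$ or $-Z_{\nu-1}^{n+1}$ to exceed $N/(4\sqrt2)$. Thus, for each $\omega$,
\[
\PP'(\cN(\xi)>N)\leq2e^{-N^2/64}.
\]
Let $\tilde\xi$ keep only the first $N$ impulses of $\xi$, and let $\tilde\psi$ be the corresponding error. We have $|\tilde\psi_t-\psi_t|\leq|\xi_T|_1\one_{\{\cN(\xi)>N\}}$. By H\"older's inequality and (\ref{err}),
\[
\|\tilde\psi_t-\psi_t\|_4'\leq CNe^{-N^2/512}\,r(s)\leq Cr(s)/N.
\]
Lemma 5 therefore applies to $\tilde\xi$ with $\alpha\leq C\sqrt nM/N$ and $\gamma\leq CM/N^2$. Since $k\geq0$, removing impulses does not increase the proportional cost. Using (\ref{unb}) and $M\geq1$, we obtain
\[
\E'J(u,\tilde\xi)\leq J(u,\eta)+CBM^2nN^{-2}.
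\]
Fixing a suitable $\omega'$ proves (\ref{main2}). \hfill$\square$

\medskip
\noindent\textbf{Corollary 1.} \textit{Assume (H1), (H2), $\ell,h\geq0$, and $k_t^i\geq k_0>0$ for all $i$ and $t$. There is $C=C(K,T,k_0,|y|)$ such that, for all $\lambda>0$ and $N\geq1$,
\[
V^\lambda-V\leq Cn^{1/3}\lambda^{2/3},\qquad V_N-V\leq CnN^{-2}.
\]}

\noindent\textbf{Proof.} We have $0\leq V\leq J(u,0)\leq C$. A nonnegative function $\varphi$ with $K$-Lipschitz gradient satisfies $|\varphi_x|^2\leq2K\varphi$. So every $1$-optimal pair satisfies $(B-1)^2\leq2K(V+1)$ and $k_0\E|\eta_T|_1\leq V+1$. Applying (\ref{main1}) along a minimizing sequence gives $V^\lambda-V\leq C_1\lambda^{2/3}$ with $C_1=Cn^{1/3}$.

Now take $\lambda=(2C_1/N)^3$ and a pair with $J-V+\lambda\E\cN\leq2C_1\lambda^{2/3}$. Both $J-V$ and $\lambda\E\cN$ are nonnegative, so $\E\cN\leq N$ and $J-V\leq8C_1^3N^{-2}$. \hfill$\square$

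\medskip
\noindent\textbf{Corollary 2.} \textit{Assume (H1)--(H3). Either the optimal control $\eta^\circ$ is almost surely constant on $(0,T]$, or there are $c,C>0$ such that, for all integers $N\geq1$ and all $\lambda\in(0,1]$,
\[
cN^{-2}\leq V_N-V\leq\overline V_N-V\leq CN^{-2},\qquad c\lambda^{2/3}\leq V^\lambda-V\leq C\lambda^{2/3}.
\]}

\noindent\textbf{Proof.} The upper bounds follow from Theorem 2 applied to $\eta^\circ$. If $\eta^\circ$ is not almost surely constant on $(0,T]$, then (\ref{lower}) gives
\[
V_N-V\geq\varepsilon_0\wedge c^2N^{-2},\qquad V^\lambda-V\geq\varepsilon_0\wedge\inf_{\varepsilon>0}\big(\varepsilon+c\lambda\varepsilon^{-1/2}\big).
\]
These imply the lower bounds. \hfill$\square$

\medskip
Next we let the directions depend on the state. In (\ref{state}) and (\ref{cost}), replace $G_t\,d\eta_t$ by $\sum_iG_i(x_t)\,d\eta_t^i$ and $k_t\,d\eta_t$ by $\sum_ik_i(x_t)\,d\eta_t^i$. This is unambiguous for continuous $\eta$. An impulse of size $a$ in direction $i$ moves the state along the flow of $G_i$, from $x$ to $e^{aG_i}x$, and costs $\int_0^ak_i(e^{vG_i}x)\,dv$.

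\medskip
\noindent\textbf{Theorem 3.} \textit{Assume (H1) with $f,\sigma,\ell,h$ bounded. In place of (H2), assume that the $G_i$ and $k_i$ are $C^3$ and bounded together with their derivatives up to order three. Let $(u,\eta)$ be admissible, with $\eta$ continuous and $|\eta_T|_1\leq M$ almost surely for a constant $M>0$. For every $N\geq2m$ there is a control $\xi$ with at most $N$ impulses, each in a single direction, such that
\[
J(u,\xi)\leq J(u,\eta)+CN^{-2}.
\]
The constant depends only on the data and $M$.}

\medskip
\noindent\textbf{Proof.} Add the accumulated cost as a coordinate of the state. We may then assume that $J=\E h(x_T)$, with $h_x$ bounded and Lipschitz. Let $\delta=2M/N$, let $U_1,\ldots,U_m$ be independent uniform variables on $\Omega'$, and set
\[
\xi_t^i=\delta\,\lceil\eta_t^i/\delta-U_i\rceil,\qquad\psi^i=\xi^i-\eta^i.
\]
Then $|\psi^i|\leq\delta$ and $\E'\psi_t^i=0$. All impulses have size $\delta$, and there are at most $M/\delta+m\leq N$ of them. Almost surely no two directions jump together. Indeed, given $\omega$ and $U_j$, a common jump with direction $i\neq j$ requires $U_i$ to take one of finitely many values.

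Let $\hat x$ be the state of $(u,\xi)$, and put $H_{ij}=(DG_j)G_i$. We use a second-order form of the flow transformation of \cite{sus}:
\[
\tilde x=\hat x-\sum_j\psi^jG_j(\hat x)+\tfrac12\sum_j(\psi^j)^2H_{jj}(\hat x).
\]
Let $\mathcal L$ be the generator with coefficients $f(t,\cdot,u_t)$ and $\sigma(t,\cdot,u_t)$. Between impulses $d\psi=-d\eta$. It\^o's formula gives, with coefficients evaluated at $\hat x$,
\begin{align*}
d\tilde x={}&\Big(f-\sum_j\psi^j\mathcal LG_j+O(\delta^2)\Big)dt+\Big(\sigma-\sum_j\psi^j(DG_j)\sigma+O(\delta^2)\Big)dW\\
&+\sum_i\big(G_i-\psi^iH_{ii}\big)\,d\eta^i.
\end{align*}
During an impulse in direction $i$, let $\psi^i$ grow at unit speed while $\hat x$ follows $G_i$. The derivative of $\tilde x$ along this motion is
\[
G_i-G_i-\sum_j\psi^jH_{ij}+\psi^iH_{ii}+O(\delta^2).
\]
The jump of $\tilde x$ is therefore $-\delta\sum_{j\neq i}\psi^jH_{ij}(\hat x)+O(\delta^3)$.

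Put $e=\tilde x-x$. The integrands in its equation are $O(|e|+\delta)$, and the sizes of its jumps add up to $O(\delta)$. The clock $t+|\eta_t|_1$ is continuous, strictly increasing and bounded by $T+M$. The Burkholder--Davis--Gundy and Gronwall inequalities in this clock give $\E\E'\sup_t|e_t|^4\leq C\delta^4$. Moreover,
\begin{equation}
\hat x-x=e+\sum_j\psi^jG_j(x)+O(\delta^2+|e|^2). \label{hatx}
\end{equation}
Expanding the coefficients about $x$, we find
\[
de=f_xe\,dt+\sigma_xe\,dW+\sum_i(DG_i)e\,d\eta^i+d\Phi+dR.
\]
The remainder $R$ consists of integrals of $O(\delta^2+|e|^2)$ against $dt$, $dW$, $d\eta^i$ and $d\xi^i$. Since $|\xi_T|_1\leq2M$, we have $\E\E'\sup_t|R_t|^2\leq C\delta^4$.

The process $\Phi$ contains terms of two kinds. The first are integrals, against $dt$, $dW$ or $d\eta^i$, of some $\psi^j$ times a bounded process that does not depend on $\omega'$. The second are $-\int\psi^jH_{ij}(x)\,d\xi^i$ with $j\neq i$. Both kinds vanish after integration in $U_j$, because $\xi^i$ depends on $\omega'$ only through $U_i$. Hence $\E'\Phi=0$.

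Averaging the linear equation and applying Gronwall's inequality gives $\E|\E'e_T|^2\leq C\delta^4$. By (\ref{hatx}),
\[
\E|\E'(\hat x_T-x_T)|+\E\E'|\hat x_T-x_T|^2\leq C\delta^2.
\]
Taylor's formula for $h$ yields $\E'J(u,\xi)\leq J(u,\eta)+C\delta^2$. It remains to fix a suitable $\omega'$. \hfill$\square$

\medskip
\noindent\textbf{Example 1.} \emph{The factor $nN^{-2}$ is sharp.} Take $T=1$, $m=1$, $y=0$, $\sigma=0$, $h=0$, $k=0$, $\ell=|x|^2/2$ and $f=-G_t$. Divide $[0,1]$ into $nP$ equal intervals. On successive intervals let $G$ be a tent function of height one times $e_1,\ldots,e_n$, in cyclic order. The control $\eta_t=t$ keeps the state at zero. Hence $V=0$, and Theorem 2 applies with $K=B=1$ and $M=2$.

Each impulse changes at most one coordinate, and $\int_0^tG_r\,dr$ stays within $1/P$ of $\frac t{2n}(1,\ldots,1)$. A step function with $N_i$ jumps has squared $L^2(0,1)$ distance at least $1/(48n^2(N_i+1)^2)$ from $t/(2n)$. If $\E\sum_iN_i\leq N$, Jensen's inequality gives
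\[
\sqrt{2J}\geq\frac{\sqrt{n/48}}{N+n}-\frac1P.
\]
For $N\geq n$ and $P$ large, it follows that $V_N-V\geq n/(400N^2)$.

The smoothness in (H1) cannot be reduced to Lipschitz continuity. With $n=1$, $G=1$, $f=-1$ and $\ell=|x|$, the same argument in $L^1$ gives $V_N-V\geq1/(4(N+1))$.

\medskip
\noindent\textbf{Example 2.} \emph{The monotone follower.} Let $dx_t=dW_t+d\eta_t$ in $\R$, with $\ell=x^2/2$, $h=0$ and a constant $k\geq0$. Then (H3) holds with $g=x$ and $q=k$. By (\ref{bdry}), $b(t,x)=b(t,0)-x$, so $L_t=b(t,0)-y-W_t$ exceeds $z_0$ with positive probability for $0<t<T$. By Corollary 2, the least number of impulses of an $\varepsilon$-optimal control is of exact order $\varepsilon^{-1/2}$.

The same conclusion holds for every problem satisfying (H1)--(H3) in which $X_t$ has full support for some $t\in(0,T)$. This is because $b$ is continuous and $b(t,x-zG)=b(t,x)+z$.

\section*{Appendix}

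\noindent A Gaussian variable that has been shifted to the right can be restored to its law by a move to the left which is either zero or at least one.

\medskip
\noindent\textbf{Proposition A1.} \textit{There is a Borel map $\zeta:(0,\infty)\times\R\times(0,1)\to\{0\}\cup[1,\infty)$ with the following property. If $S$ is standard Gaussian and $U$ is an independent uniform variable, then $S+a-\zeta(a,S,U)$ is standard Gaussian for every $a>0$.}

\medskip
\noindent\textbf{Proof.} Let $\phi$ be the standard Gaussian density. The variable $Y=S+a/2$ has density $\phi(v-a/2)$. We need $Y-\zeta$ to have density $\phi(v+a/2)=e^{-av}\phi(v-a/2)$.

Put $\zeta=0$ on $\{U\leq e^{-aY}\}$. This event contributes the minimum of the two densities. On its complement, $Y$ has the subprobability density
\[
\pi(v)=\big(\phi(v-a/2)-\phi(v+a/2)\big)^+,
\]
which is carried by $(0,\infty)$. The part of the target density still to be supplied is $\pi(-v)$.

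Let $\Pi$ be the distribution function of the normalization of $\pi$. The map $v\mapsto v^\dagger=\Pi^{-1}(1-\Pi(v))$ preserves the measure $\pi(v)\,dv$. On $\{U>e^{-aY}\}$, put $\zeta=Y+Y^\dagger$. There $Y-\zeta=-Y^\dagger$ has density $\pi(-v)$, as required.

Both $Y$ and $Y^\dagger$ are positive on this event, and one of them is at least the median of $\Pi$. On $(0,\infty)$, $\pi(v)$ is proportional to $e^{-v^2/2}\sinh(av/2)$. Since $\sinh(av/2)/v$ is increasing, this law stochastically dominates the law with density $ve^{-v^2/2}$. The median of the latter is $\sqrt{2\log2}>1$. Hence $\zeta\geq1$ on this event. All the operations are jointly Borel in $(a,S,U)$. \hfill$\square$

\end{document}
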